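# Delay Can Replace Data: Generalization of Asynchronous SGD Beyond Convexity at a Fixed Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments suggest that asynchronous stochastic gradient descent (ASGD) generalizes better as its delay grows, even on non-convex problems with a fixed learning rate. Existing upper bounds do not show that delay achieves anything that tuning SGD cannot. This paper proves that it can. Firstly, for ASGD with randomly returning workers and weight decay, we establish non-convex bounds that do not deteriorate with training time. They depend on a *smoothed* gap between the empirical and population risks, plus a term inversely proportional to the mean delay. Secondly, we show that ASGD implicitly averages the training loss along periodic directions in which the population risk is flat, and we derive an exact inverse-delay law for the generalization error. Finally, we prove that learning rate schedules, batch sizes and constant delays cannot reproduce this effect. On one smooth four-dimensional problem, synchronous SGD has excess risk $\Omega(1/n)$ on $n$ samples however long it runs, whereas ASGD drives the excess risk to zero from three samples as the delay grows.

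## 1 Introduction

ASGD removes the synchronization barrier from distributed training, and its stale gradients are usually regarded as the price of doing so. Deng et al. [1] proposed that they also benefit generalization. For smooth convex low-noise problems, they bounded the generalization error after $K\asymp n$ iterations by $\mathcal O(1/\bar\tau+1/\sqrt K)$, where $\bar\tau$ is the average delay.

However, that bound uses a learning rate proportional to $1/\bar\tau$. At a fixed learning rate it increases with the delay, while their non-convex experiments show the opposite trend. They left both the non-convex case and the fixed learning rate open. Underneath lies a more basic question: *can delay improve generalization beyond what any tuning of synchronous SGD achieves?*

This paper answers affirmatively. Synchronous SGD evaluates every gradient at the current model, so it keeps fitting the same sampling error. Under random delays, the workers hold different models, and the server averages their sampling errors. The contributions are as follows.

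- **Non-convex bounds at a fixed learning rate.** The individual losses need be neither convex nor smooth. Only the smoothed sampling error enters the bounds, up to a term $\mathcal O(1/\bar\tau)$ (Theorems 1 and 2).
- **Implicit data augmentation.** Along periodic flat directions, ASGD minimizes the orbit-averaged empirical risk (Theorem 3). The order $1/\bar\tau$ of the additional generalization error is attained, with an explicit constant (Theorem 4).
- **A lower bound for SGD.** Synchronous SGD pays the *smallest norm* of the sampling error along the flat directions (Theorem 5). ASGD pays only the *norm of its average*.
- **An unbounded separation.** On a fixed problem, ASGD reaches any excess risk $\varepsilon$ from three samples. Synchronous SGD, its iterate averages and empirical risk minimization all have excess risk $\Omega(1/n)$ (Theorem 6). A polynomial gap persists without flat directions (Theorem 7).

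## 2 Related Work

**Asynchronous training** has mostly been compared with synchronous training in terms of running time [2, 3]. Mitliagkas et al. [4] showed that the delay model used here acts as momentum in expectation. Giladi et al. [5] studied which minima are linearly stable under delay, an effect that rescaling the learning rate can offset.

**Generalization of ASGD** has been analyzed through algorithmic stability [6, 7], for non-convex [8], quadratic [9] and general convex losses [1]. These works give upper bounds, which cannot establish a separation between algorithms. Our separation is in the spirit of the one between SGD and gradient descent by Amir et al. [10].

**Smoothing and augmentation.** Explicit smoothing removes spurious features of an empirical risk [11, 12, 13]. Related effects arise from one step of gradient noise [14], from Langevin dynamics [15], and from averaging Langevin iterates [16]. Chen et al. [17] explained data augmentation as averaging over group orbits. The new finding here is that random delays perform such averaging when SGD cannot. Our proof uses an auxiliary iterate, as in [18], and the look-back argument for dependent gradients from [19].

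## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|\psi\|_\infty=\sup_w\|\psi(w)\|$. The relation $a\lesssim b$ means $a\le Cb$. Each result specifies what the positive constants $c,C$ depend on.

Let $\mathcal S=\{z_1,\dots,z_n\}$ be drawn i.i.d. from $\mathcal D$. The empirical and population risks are

$$F_{\mathcal S}(w)=\frac1n\sum_{i=1}^nf(w;z_i),\qquad F(w)=\mathbb E_{z\sim\mathcal D}f(w;z).$$

The model is $w=(u,v)\in\mathbb R^p\times\mathbb R^d$, and weight decay $\lambda>0$ acts on $v$. The choice $p=0$ gives ordinary weight decay on all parameters.

**Assumption 1.** Each $f(\cdot;z)$ is continuously differentiable and $\|\nabla f\|\le L$. The initial model satisfies $\|v_1\|\le L/\lambda$.

**Assumption 2.** The population risk is $\beta$-smooth and depends only on $v$.

Both assumptions hold throughout. For $p=0$, the second asks only that $F$ be smooth. The objective is $R(v)=F(v)+\frac\lambda2\|v\|^2$, and $v^*$ denotes a minimizer.

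**ASGD.** There are $M$ workers, all initially holding $w_1$. At step $k$, a uniformly random worker returns a stochastic gradient at the model $\hat w_k=w_{k-\tau_k}$ that it holds. The server computes

$$w_{k+1}=w_k-\eta\big(\nabla f(\hat w_k;z_{i_k})+\sigma\zeta_k+\lambda(0,v_k)\big)\tag{1}$$

and sends $w_{k+1}$ to that worker. Here $0<\eta\le1/\lambda$, the index $i_k$ is uniform on $\{1,\dots,n\}$, and $\zeta_k\sim\mathcal N(0,I)$. All these choices are independent. The Gaussian noise is optional, and $\sigma=0$ is plain ASGD.

This schedule describes identical workers with exponential computation times. Its long-run mean delay is $\bar\tau=M-1$, so we state the bounds in terms of $M$.

The set $\mathcal S$ is fixed, and $\mathbb E$ refers to the algorithm unless indicated otherwise. Let $\mathcal F_k$ be the history before step $k$. The generalization error and excess generalization error are

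$$\epsilon_{\rm gen}=\mathbb E[F(w_K)-F_{\mathcal S}(w_K)],\qquad \epsilon_{\rm ex}=\mathbb E R(v_K)-R(v^*).$$

## 4 Generalization Bounds

The proofs for this section are given in Appendix A.

### 4.1 Smoothing by Stale Gradients

**Definition 1 (Smoothed norm).** A *frozen run* of length $t$ applies (1) $t$ times, with a deterministic starting point and deterministic evaluation points $\hat w_1,\dots,\hat w_t$. For a bounded scalar or vector function $\psi$, let

$$\Delta_t(\psi)=\sup\|\mathbb E\,\psi(\text{endpoint})\|,$$

where the supremum is over all frozen runs of length $t$.

The endpoint is a sum of independent random vectors. Thus $\Delta_t(\psi)\le\|\psi\|_\infty$ measures what remains of $\psi$ after convolution with $t$ steps of gradient noise. Under delay, this noise accumulates before any gradient can react to it.

**Lemma 1.** *For all $k,t\ge1$,*

$$\big\|\mathbb E[\psi(w_{k+t})\mid\mathcal F_k]\big\|\le\Delta_t(\psi)+\|\psi\|_\infty\,t^2/M.$$

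### 4.2 Generalization Error

Taking $\psi=F-F_{\mathcal S}$ gives a bound that is uniform in the training time.

**Theorem 1 (Generalization error).** *If $F-F_{\mathcal S}$ is bounded, then for all $K>t$,*

$$|\epsilon_{\rm gen}|\le\Delta_t(F-F_{\mathcal S})+\|F-F_{\mathcal S}\|_\infty\,t^2/M.$$

### 4.3 Excess Generalization Error

A small generalization error is useful only if the algorithm still learns. Classical analyses ensure this through $\eta\bar\tau\lesssim1/\beta$. We instead show that the average of the workers' gradients, suitably rescaled, performs SGD with step size $1/(\lambda M)$. Write $B=\beta+\lambda$ and $\Lambda=(BL/\lambda)^2$.

**Theorem 2 (Excess generalization error).** *Let $\Phi:\mathbb R^d\to\mathbb R$ be any $\beta$-smooth, $L$-Lipschitz function, and put $\Psi=\Phi+\frac\lambda2\|\cdot\|^2$. For an integer $t$ with $1/(\eta\lambda)\le t\le\sqrt M$, define*

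$$\mathcal E=\Delta_t(\nabla_vF_{\mathcal S}-\nabla\Phi)^2+\frac{B^2\eta(L^2+\sigma^2d)}{\lambda}+\frac{\Lambda t^2}{M}.$$

*Then, with absolute constants,*

$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla\Psi(v_k)\|^2\lesssim\mathcal E+\frac{\Lambda M}{K}.$$

*If $\Phi$ is convex, the last iterate satisfies*

$$\mathbb E\Psi(v_K)-\min\Psi\lesssim\big(\mathcal E+\Lambda e^{-K/(2M)}\big)/\lambda.$$

With $\Phi=F$, these are guarantees for the population objective $R$. The usual uniform-convergence analysis pays $\|\nabla_vF_{\mathcal S}-\nabla F\|_\infty^2$. ASGD pays only its smoothed version.

**Corollary 1.** *Let $p=0$ and $\|F_{\mathcal S}-F\|_\infty\le\delta$. Take $\eta\le\lambda\sqrt d\,\delta/(BL^2)$, $\sigma^2=\lambda\delta/(\eta B\sqrt d)$, $t=\lceil1/(\eta\lambda)\rceil$ and $M\ge t^2$. Then*

$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla R(v_k)\|^2\lesssim B\sqrt d\,\delta+\Lambda\Big(\frac{t^2}M+\frac MK\Big).$$

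The statistical term involves neither the Lipschitz constant nor any smoothness of the individual losses. It suffices that the loss values generalize, even if the gradients do not. Explicit smoothing gives guarantees of this kind [11, 12]. Here the delays do the smoothing.

## 5 Generalization with Flat Directions

This section identifies the smoothed risk when $p\ge1$. The proofs are given in Appendix B.

**Assumption 3.** Each $f(\cdot;z)$ is $\beta$-smooth and $2\pi$-periodic in every coordinate of $u$, and $\eta\le1$. Either $\sigma>0$, or the empirical covariance of the vectors $\nabla_uf(w;z_i)$ is at least $\sigma_0^2I\succ0$ at every $w$.

A typical example is $f(u,v;z)=\ell(v;T_uz)$, where $T_u$ is a trainable rotation or cyclic shift that preserves $\mathcal D$. Constants in this section may depend on $L,\beta,\lambda,p,d,\sigma,\sigma_0$.

**Lemma 2.** *Under Assumption 3, let $\psi$ be $1$-Lipschitz, bounded by $1$, and $2\pi$-periodic in $u$ with mean zero for each $v$. For even $t$,*

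$$\Delta_t(\psi)\lesssim\eta\,\mathbf 1_{\sigma=0}+e^{-c\eta^2t}.$$

Let $\bar F_{\mathcal S}(v)$ be the mean of $F_{\mathcal S}(u,v)$ over $u$. In the example, this is the risk on the fully augmented training set. Define the sampling error at the optimum by

$$e(u)=\nabla_vF_{\mathcal S}(u,v^*)-\nabla F(v^*),\tag{2}$$

and let $\bar e$ be its mean over $u$.

**Theorem 3 (Implicit augmentation).** *Let Assumption 3 hold, $M\ge2$ and $K\ge CM\log M$. Put $\omega=\log^2M/(\eta^4M)$. Then*

$$\big|\epsilon_{\rm gen}-\mathbb E[F(v_K)-\bar F_{\mathcal S}(v_K)]\big|\lesssim\eta\,\mathbf 1_{\sigma=0}+\omega.$$

*If $\bar F_{\mathcal S}$ is convex and $\bar v_{\mathcal S}$ minimizes $\bar F_{\mathcal S}+\frac\lambda2\|\cdot\|^2$, then*

$$\mathbb E\|v_K-\bar v_{\mathcal S}\|^2\lesssim\eta+\omega,\qquad \epsilon_{\rm ex}\lesssim\|\bar e\|^2+\eta+\omega.$$

**Remark 1.** Suppose these hypotheses hold for two data sets that differ in one sample. By strong convexity, their minimizers $\bar v_{\mathcal S}$ differ by at most $2L/(\lambda n)$. The two outputs $v_K$ therefore have mean squared distance $\mathcal O(n^{-2}+\eta+\omega)$ for arbitrarily large $K$, although the loss is non-convex in $w$.

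The next result shows that the order $1/\bar\tau$ is exact. For angles $z_j$, write $Z_{\mathcal S}=\frac1n\sum_je^{\mathrm iz_j}$. Uniform angles give $\mathbb E_{\mathcal S}|Z_{\mathcal S}|^2=1/n$.

**Theorem 4 (Exact law).** *Let $p=d=1$ and $f(u,v;z)=\cos(u+z)$, with $z$ uniform on $[0,2\pi)$. Fix $\eta\le1$ and $\sigma>0$. Put $\vartheta_j=e^{-\eta^2\sigma^2/2}J_j(\eta)$, where $J_j$ is the Bessel function. For $K\ge CM\log M$,*

$$\epsilon_{\rm gen}=\frac{\vartheta_1}{(1-\vartheta_0)^2}\cdot\frac{|Z_{\mathcal S}|^2}{M}+\mathcal O\Big(\frac{\log^3M}{M^{3/2}}\Big).$$

*The constants may also depend on $\eta$, but not on $\mathcal S$.*

Since $\vartheta_1>0$, the expected generalization error is asymptotic to a positive constant times $1/(n\bar\tau)$ as $\bar\tau\to\infty$.

## 6 Separation from Synchronous SGD

The proofs for this section are given in Appendix C. Consider

$$w_{k+1}=w_k-\eta_k\big(g_k+\lambda(0,v_k)\big),\qquad 0<\eta_k\le1.\tag{3}$$

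Here $g_k$ averages $b_k$ independent stochastic gradients, as in (1), at $w_{k-\tau}$, and $w_j=w_1$ for $j\le1$. The choice $b_k=\infty$ gives the full gradient. We allow two cases.

- **Synchronous SGD:** $\tau=0$, with arbitrary sequences $\eta_k$ and $b_k$.
- **Constant delay:** any $\tau\ge1$, with constant $\eta_k$ and $b_k$.

The parameters are fixed before training, but may be tuned with full knowledge of $\mathcal S$ and $\mathcal D$. A *window* is an interval $I$ of steps $k>\tau$ with $5\le\sum_{k\in I}\eta_k\le6$.

**Theorem 5 (Lower bound).** *Let $\sigma=0$, and let each loss be $\beta$-smooth. Suppose that, for every $u$, the empirical covariance of $\nabla_vf(u,v^*;z_i)$ has trace at least $\sigma_1^2>0$. Let $\Gamma$ be the larger of the supremum norm and the Lipschitz constant of $\nabla(F_{\mathcal S}-F)$. Then every window of (3) satisfies*

$$\sum_{k\in I}\eta_k\,\mathbb E\big(\|v_k-v^*\|+\|v_{k-\tau}-v^*\|\big)\ge c\inf_u\|e(u)\|-\Gamma^2,$$

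*where $c$ depends only on $L,\beta,\lambda,\sigma_1$.*

When $\Gamma$ and $\inf_u\|e(u)\|$ are both of order $n^{-1/2}$, the term $\Gamma^2$ is negligible. SGD then pays $\inf_u\|e(u)\|^2$, whereas ASGD pays $\|\bar e\|^2$. The second quantity can vanish when the first does not.

To see this, take $p=1$, $v=(x_1,x_2,y)$, $\lambda=1$, $\sigma=0$ and $z$ uniform on $[0,2\pi)$. Define $h$ by $h(0)=0$ and $h'(a)=\min\{\max\{a,0\},1\}$. Let

$$f(w;z)=\sum_{j=1}^2\big[h(y+x_j)+h(y-x_j)\big]+(2+\sin x_1)\cos(u+z)-\sin x_2\,\sin(u+z).\tag{4}$$

Start at $u=x_1=x_2=0$ and $y=-1$. The smoothness constant of $R$ is $5$, so the classical range of learning rates is $\eta_k\le2/5$.

**Theorem 6 (Delay replaces data).** *For problem (4), there are absolute constants $c,c_0>0$ such that the following hold.*

*(a) If $\mathcal S$ contains three distinct angles, ASGD with $M\ge2$ and $\eta=M^{-1/5}$ satisfies*

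$$\epsilon_{\rm ex}\le C_{\mathcal S}M^{-1/5}\log^2M\qquad\text{for all }K\ge C_{\mathcal S}M\log M.$$

*(b) Suppose $|Z_{\mathcal S}|\le c_0$. Run synchronous SGD with any $\eta_k\le1/2$ and any batch sizes. Every iterate, and every convex combination of iterates with weights fixed before training, has expected excess risk at least $c|Z_{\mathcal S}|^2$.*

*(c) Suppose $|Z_{\mathcal S}|\le c_0$. Under any constant delay, $\limsup_{K\to\infty}\epsilon_{\rm ex}\ge c|Z_{\mathcal S}|^2$.*

*(d) Every stationary point of $F_{\mathcal S}(w)+\frac12\|v\|^2$ has excess risk at least $c|Z_{\mathcal S}|^2$.*

*Averaged over $\mathcal S$, the lower bounds are $\Omega(1/n)$.*

Part (a) applies almost surely for every $n\ge3$. By (c), a long delay alone does not give the benefit. By (d), ASGD outperforms exact empirical risk minimization.

With noisy gradients, a gap remains even when every parameter is decayed and no direction is flat. Take $p=0$, $w=(x,y,q)$, $\lambda=\sigma=1$, and $z$ uniform on $\{-1,1\}$. For a wavelength $\rho>0$, put $r^2=\rho/\sqrt n$ and

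$$f(w;z)=z\rho\Big[\cos\frac x\rho+\frac18\sin\frac yr\,\cos\frac{2x}\rho\Big].\tag{5}$$

Then $R(w)=\frac12\|w\|^2$.

**Theorem 7 (No flat directions).** *Consider (5) with $\rho\sqrt n\le c_0$. All constants are absolute.*

*(a) Take $\eta=6\rho^2\log(1/\rho)$, $M\ge4\eta^{-3}$ and $K\ge2M\log(1/\eta)$. For every $\mathcal S$, ASGD satisfies $\epsilon_{\rm ex}\lesssim\rho^2\log(1/\rho)$.*

*(b) With probability at least $1/4$ over $\mathcal S$, every synchronous run with $b_k\le n$ satisfies $\sum_{k\in I}\eta_k\mathbb ER(w_k)\ge c\rho/\sqrt n$ on every window.*

## 7 Concluding Remarks

Random delays can improve generalization on non-convex problems at a fixed learning rate, and by an unbounded factor over tuned synchronous SGD. This gives a rigorous form of the benefit proposed in [1] and identifies a mechanism for it.

The results have limits. The gain comes from the part of the sampling error that oscillates across the workers' models, so it need not appear on every problem. The upper bounds use memoryless arrivals and undelayed weight decay. They need a delay polynomial in $1/\eta$, and therefore do not explain the 16-worker experiments of [1] quantitatively. The lower bounds do not cover momentum or step sizes adapted to the trajectory. The smallest delay that produces a given gain remains open.

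---

## Appendix A: Proofs of the Generalization Bounds (Section 4)

### A.1 Proof of Lemma 1 and Theorem 1

Condition on $\mathcal F_k$ and on the identities of the next $t$ returning workers. If they are distinct, all their evaluation points are $\mathcal F_k$-measurable. The sample indices and Gaussian noises remain independent, so these steps form a frozen run. A worker repeats with probability at most $t(t-1)/(2M)$, and in that case we use $\|\psi\|_\infty$. This proves Lemma 1. Theorem 1 is the case $k=K-t$. ∎

### A.2 Proof of Theorem 2

Let $w_{m,k}$ be the model held by worker $m$ before step $k$. Define

$$\alpha=\frac1{\lambda M},\qquad \mu_k=-\alpha\sum_{m=1}^M\nabla_vF_{\mathcal S}(w_{m,k}).$$

Then $\|\mu_k\|\le L/\lambda$ and $\mathbb E[\nabla_vF_{\mathcal S}(\hat w_k)\mid\mathcal F_k]=-\lambda\mu_k$. Only one worker changes its model in a step, so

$$\mu_{k+1}-\mu_k=-\alpha\big(\nabla_vF_{\mathcal S}(w_{k+1})-\nabla_vF_{\mathcal S}(\hat w_k)\big),\qquad\|\mu_{k+1}-\mu_k\|\le2\alpha L.\tag{A.1}$$

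**The model tracks $\mu_k$.** Put $r_k=v_k-\mu_k$. By (1),

$$r_{k+1}=(1-\eta\lambda)r_k-\eta\xi_k-(\mu_{k+1}-\mu_k),$$

where $\mathbb E[\xi_k\mid\mathcal F_k]=0$ and $\mathbb E\|\xi_k\|^2\le L^2+\sigma^2d$. Unrolling and using the orthogonality of the $\xi_k$ gives

$$\big(\mathbb E\|r_k\|^2\big)^{1/2}\le\frac{2L}\lambda(1-\eta\lambda)^{k-1}+\sqrt{\frac{\eta(L^2+\sigma^2d)}\lambda}+\frac{2\alpha L}{\eta\lambda}.$$

Write $\mathcal E_k=\mathcal E+\Lambda e^{-k/t}$. Since $1/(\eta\lambda)\le t$,

$$B^2\mathbb E\|r_k\|^2+B^2\mathbb E\|v_{k+1}-\mu_k\|^2\lesssim\mathcal E_k.\tag{A.2}$$

**The sequence $\mu_k$ descends on $\Psi$.** Put $\psi=\nabla_vF_{\mathcal S}-\nabla\Phi$ and $G_k=\nabla\Psi(\mu_k)$. Both have norm at most $2L$. By (A.1),

$$\mathbb E[\mu_{k+1}-\mu_k\mid\mathcal F_k]=-\alpha\,\mathbb E\big[G_k+\nabla\Phi(v_{k+1})-\nabla\Phi(\mu_k)+\psi(w_{k+1})\mid\mathcal F_k\big].$$

The $B$-smoothness of $\Psi$ therefore yields

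$$\begin{aligned}\mathbb E\Psi(\mu_{k+1})\le{}&\mathbb E\Psi(\mu_k)-\alpha\mathbb E\|G_k\|^2+\alpha\beta\,\mathbb E\big[\|G_k\|\|v_{k+1}-\mu_k\|\big]\\&-\alpha\mathbb E\langle G_k,\psi(w_{k+1})\rangle+2B\alpha^2L^2.\end{aligned}$$

For $k\ge t$, put $j=k+1-t$ and $\Delta'=\Delta_t(\psi)+2Lt^2/M\le4L$. By (A.1), $\|G_k-G_j\|\le2B\alpha Lt$. Applying Lemma 1 at time $j$ gives

$$|\mathbb E\langle G_k,\psi(w_{k+1})\rangle|\le\Delta'\,\mathbb E\|G_j\|+4B\alpha L^2t\le\Delta'\,\mathbb E\|G_k\|+12B\alpha L^2t.$$

For $k<t$, the left side is at most $4L^2\lesssim\Lambda e^{-k/t}$. Moreover, $(\Delta')^2+B\alpha L^2t\lesssim\mathcal E$ because $t^2\le M$. Young's inequality and (A.2) now give, for every $k$,

$$\mathbb E\Psi(\mu_{k+1})\le\mathbb E\Psi(\mu_k)-\frac\alpha2\mathbb E\|G_k\|^2+C\alpha\mathcal E_k.\tag{A.3}$$

**Conclusion.** A minimizer of $\Psi$ has norm at most $L/\lambda$, so $\Psi(\mu_1)-\min\Psi\le3L^2/\lambda$. Sum (A.3) over $k$, and use $\|\nabla\Psi(v_k)\|\le\|G_k\|+B\|r_k\|$ with (A.2). This proves the first claim.

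Now let $\Phi$ be convex, and put $H_k=\mathbb E\Psi(\mu_k)-\min\Psi$. Strong convexity gives $\mathbb E\|G_k\|^2\ge2\lambda H_k$. Hence

$$H_{k+1}\le(1-1/M)H_k+C\mathcal E_k/(\lambda M).$$

As $t\le M$, it follows that $H_K\lesssim(\mathcal E+\Lambda e^{-K/(2M)})/\lambda$. Finally, smoothness gives $\mathbb E\|G_K\|^2\le2BH_K$, and so

$$\mathbb E\Psi(v_K)-\min\Psi\le2H_K+B\,\mathbb E\|r_K\|^2.$$

Together with (A.2), this proves the second claim. ∎

### A.3 Proof of Corollary 1

For $t=\lceil1/(\eta\lambda)\rceil$, the endpoint of a frozen run contains an independent summand $s\zeta$, where $\zeta\sim\mathcal N(0,I)$ and

$$s^2=\eta^2\sigma^2\sum_{j=0}^{t-1}(1-\eta\lambda)^{2j}\ge\frac{\eta\sigma^2}{3\lambda}.\tag{A.4}$$

For $G=F_{\mathcal S}-F$, Gaussian integration by parts gives

$$\|\mathbb E\nabla G(x+s\zeta)\|=\|\mathbb E[G(x+s\zeta)\zeta]\|/s\le\delta/s.$$

Thus $\Delta_t(\nabla G)^2\le3B\sqrt d\,\delta$. The second term of $\mathcal E$ is at most $2B\sqrt d\,\delta$. Apply Theorem 2 with $\Phi=F$. ∎

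## Appendix B: Proofs for Flat Directions (Section 5)

### B.1 Proof of Lemma 2

In a frozen run, delete the contribution of the first $t/2$ stochastic gradients to the final $v$. This changes the expectation of $\psi$ by at most

$$(1-\eta\lambda)^{t/2}(L+\sigma\sqrt d)/\lambda\lesssim e^{-c\eta^2t}.$$

Now condition on the last $t/2$ gradients. It remains to bound $\mathbb E\psi(u'+U,v')$ for fixed $u',v'$, where $U$ is the sum of the first $t/2$ increments of $u$. We may assume $\eta^2t\ge1$, since otherwise the claim is trivial.

If $\sigma>0$, the Gaussian summands give

$$|\mathbb Ee^{\mathrm i\langle\kappa,U\rangle}|\le e^{-c\eta^2t\|\kappa\|^2}\qquad(\kappa\in\mathbb Z^p).\tag{B.1}$$

If $\sigma=0$, let $X,X'$ be independent copies of one stochastic $u$-gradient. We have $\cos a\le1-a^2/5$ on $[-2,2]$. So for $\|\kappa\|\le1/(\eta L)$,

$$|\mathbb Ee^{\mathrm i\eta\langle\kappa,X\rangle}|^2=\mathbb E\cos\big(\eta\langle\kappa,X-X'\rangle\big)\le1-\tfrac25\eta^2\sigma_0^2\|\kappa\|^2.$$

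By independence, (B.1) holds for these $\kappa$.

To remove the other frequencies, add to $U$ an independent vector $4\sqrt p\,\eta L\,V$. The coordinates of $V$ are independent with density proportional to $(\sin a/a)^4$. This density has a finite first moment, and its characteristic function is supported in $[-4,4]$. The addition changes the expectation of $\psi$ by $\mathcal O(\eta)$ and makes (B.1) hold for all $\kappa$.

In either case, Parseval's identity shows that the resulting variable modulo $2\pi$ has density $1+\varphi$ with respect to the uniform law, where

$$\|\varphi\|_{L^2}^2\le\sum_{\kappa\ne0}e^{-2c\eta^2t\|\kappa\|^2}\lesssim e^{-c\eta^2t}.$$

Since $\psi(\cdot,v')$ has mean zero and is bounded by $1$, its expectation has norm at most $\|\varphi\|_{L^2}$. ∎

### B.2 Proof of Theorem 3

Choose an even $t\asymp\eta^{-2}\log M$ with $t\ge1/(\eta\lambda)$ and $e^{-c\eta^2t}\le1/M$. Then $t^2/M\asymp\omega$. All left sides in the theorem are bounded by a constant, so we may assume $t^2\le M$.

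The function $\bar F_{\mathcal S}(v)-F_{\mathcal S}(u,v)$ is Lipschitz and periodic with mean zero, hence bounded. Lemmas 1 and 2 give the first claim.

For the rest, take $\Phi=\bar F_{\mathcal S}$ in Theorem 2. Lemma 2 gives $\Delta_t(\nabla_vF_{\mathcal S}-\nabla\Phi)\lesssim\eta+1/M$, so $\mathcal E\lesssim\eta+\omega$. Strong convexity then bounds $\mathbb E\|v_K-\bar v_{\mathcal S}\|^2$. It also gives

$$\lambda\|\bar v_{\mathcal S}-v^*\|\le\|\nabla\bar F_{\mathcal S}(v^*)+\lambda v^*\|=\|\bar e\|.$$

Conclude with $R(v)-R(v^*)\le\frac B2\|v-v^*\|^2$. ∎

### B.3 Proof of Theorem 4

Put $X_k=e^{\mathrm iu_k}$, so that $\epsilon_{\rm gen}=-\operatorname{Re}(Z_{\mathcal S}\,\mathbb EX_K)$. Define

$$\chi(u)=e^{-\eta^2\sigma^2/2}\,\frac1n\sum_je^{\mathrm i\eta\sin(u+z_j)}.$$

By the expansion $e^{\mathrm i\eta\sin a}=\sum_{l\in\mathbb Z}J_l(\eta)e^{\mathrm ila}$, the mean of $\chi$ is $\vartheta_0\in(0,1)$. The mean of $e^{\mathrm iu}\chi(u)$ is $\nu=-\vartheta_1\overline{Z_{\mathcal S}}$.

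Let $\psi=\chi-\vartheta_0$, and let $P_k$ be the average of $\psi$ over the workers' models before step $k$. Then

$$\mathbb E[X_{k+1}\mid\mathcal F_k]=(\vartheta_0+P_k)X_k,\qquad P_{k+1}-P_k=\frac{\psi(u_{k+1})-\psi(\hat u_k)}M.\tag{B.2}$$

Take an even $t\asymp\log M$, large enough that $\vartheta_0^t$ and the bound in Lemma 2 are $\mathcal O(M^{-2})$. By Lemma 1, each fixed smooth periodic function of mean zero has conditional expectation $\mathcal O(t^2/M)$ at a lag of $t$ steps. We call this *mixing*. Also, the worker average of any bounded function changes by $\mathcal O(t/M)$ in $t$ steps.

These two facts give $|\mathbb E\,\overline{P_k}\psi(u_{k+1})|\lesssim t^2/M$ for $k\ge t$. By (B.2),

$$\mathbb E|P_{k+1}|^2\le(1-2/M)\,\mathbb E|P_k|^2+Ct^2/M^2.$$

Hence $\mathbb E|P_k|\lesssim t/\sqrt M$ for $k\ge t+M\log M$. Assume that all indices below are in this range.

We compute $\mathbb EX_kP_k$ from

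$$P_k=P_{k-t}+\frac1M\sum_{j=k-t}^{k-1}W_j,\qquad W_j=\psi(u_{j+1})-\psi(\hat u_j).$$

By mixing, $\mathbb EX_kP_{k-t}=\mathcal O(t^3M^{-3/2})$. Since $W_j$ is bounded and $\mathcal F_{j+1}$-measurable, iterating (B.2) gives

$$\mathbb EX_kW_j=\vartheta_0^{k-j-1}\,\mathbb EX_{j+1}W_j+\mathcal O(t^2/\sqrt M).$$

Mixing also gives $\mathbb EX_{j+1}\psi(u_{j+1})=\nu+\mathcal O(t^2/M)$. Further, $\mathbb E[X_{j+1}\psi(\hat u_j)\mid\mathcal F_j]=X_jQ_j$, where $Q_j$ is the worker average of $\chi\psi$. Replacing $Q_j$ by $Q_{j-t}$ and using mixing shows that this has expectation $\mathcal O(t^2/M)$. Summing over $j$,

$$\mathbb EX_kP_k=\frac{\nu}{M(1-\vartheta_0)}+\mathcal O(t^3M^{-3/2}).$$

Insert this into $\mathbb EX_{k+1}=\vartheta_0\mathbb EX_k+\mathbb EX_kP_k$ and iterate $t$ times. We obtain

$$\mathbb EX_K=\frac{\nu}{M(1-\vartheta_0)^2}+\mathcal O(t^3M^{-3/2}),$$

which proves the claim. ∎

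## Appendix C: Proofs of the Separation (Section 6)

We use the following selection twice. Since $\eta_k\le1$, a window contains three consecutive blocks, each with total step size in $[1,2]$. Given nonnegative numbers $A_k$, choose $a$ in the first block and $a'$ in the third to minimize $A_k$ there. Then

$$A_a,\,A_{a'}\le\sum_{k\in I}\eta_kA_k,\qquad H:=\sum_{k=a}^{a'-1}\eta_k\in[1,6].\tag{C.1}$$

Unlabelled sums below run over $a\le k<a'$, and $T=\sum\eta_k^2/b_k$.

### C.1 Proof of Theorem 5

Let $D$ be the left side of the claim. Apply (C.1) to $A_k=\mathbb E\|v_k-v^*\|$. Since $\nabla F(v^*)=-\lambda v^*$, smoothness gives

$$v_{k+1}=v_k-\eta_k\big(e(u_{k-\tau})+\xi_k+r_k\big),\qquad\|r_k\|\le\beta\|v_{k-\tau}-v^*\|+\lambda\|v_k-v^*\|.$$

Here $\xi_k$ is the centered minibatch $v$-gradient at $(u_{k-\tau},v^*)$. With $N=\sum\eta_k\xi_k$, summation yields

$$\mathbb E\Big\|N+\sum\eta_ke(u_{k-\tau})\Big\|\lesssim D.\tag{C.2}$$

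**Accuracy forces low noise.** We have $\mathbb E\|N\|^2\ge\sigma_1^2T$. Reveal the sampled gradients one at a time. Then $N$ is a martingale whose increments have deterministic bounds $s_j$, with $\sum_js_j^2=4L^2T$. For a conditionally centered increment $\xi$ with $\|\xi\|\le s$, expansion gives

$$\mathbb E\|X+\xi\|^4\le\mathbb E\|X\|^4+8s^2\mathbb E\|X\|^2+3s^4.$$

Thus $\mathbb E\|N\|^4\le11(4L^2T)^2$. For $T>0$, Hölder's inequality implies

$$\mathbb E\|N\|\ge\frac{(\mathbb E\|N\|^2)^{3/2}}{(\mathbb E\|N\|^4)^{1/2}}\ge c\sqrt T.$$

Since $\|e\|\le\Gamma$, inequality (C.2) gives $\sqrt T\lesssim D+\Gamma$.

**Low noise freezes $u$.** Because $\nabla_uF=0$, the mean $u$-gradient has norm at most $\Gamma$. In both allowed cases, shifting the indices by $\tau$ leaves $\eta_k$ and $b_k$ unchanged. Hence, for $a\le k<a'$,

$$\mathbb E\|u_{k-\tau}-u_{a-\tau}\|\le6\Gamma+L\sqrt T\lesssim D+\Gamma.$$

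**A frozen $u$ biases $v$.** The function $e$ is $\Gamma$-Lipschitz, and $\Gamma\le2\max\{L,\beta\}$. So (C.2) gives

$$\mathbb E\|N+He(u_{a-\tau})\|\lesssim D+\Gamma^2.$$

We have $\mathbb E[N\mid\mathcal F_a]=0$, and $u_{a-\tau}$ is $\mathcal F_a$-measurable. By conditional Jensen's inequality, the left side is at least $\inf_u\|e(u)\|$. ∎

### C.2 Proof of Theorem 6

The loss (4) is Lipschitz and smooth with absolute constants. Its first sum equals both $F$ and $\bar F_{\mathcal S}$. This sum is convex, nonnegative and zero at the origin. Hence $v^*=0$, $\bar e=0$ and $R(v)\ge\frac12\|v\|^2$.

Put $A(v)=2+\sin x_1+\mathrm i\sin x_2$. Then

$$F_{\mathcal S}-F=\operatorname{Re}\big(A(v)Z_{\mathcal S}e^{\mathrm iu}\big),\qquad\|e(u)\|=|Z_{\mathcal S}|,\qquad\Gamma\lesssim|Z_{\mathcal S}|.$$

The trace of the covariance in Theorem 5 is $1-|Z_{\mathcal S}|^2$. For small $c_0$ and $|Z_{\mathcal S}|\le c_0$, that theorem therefore gives the lower bound $c|Z_{\mathcal S}|$ on every window.

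**(a)** We have $\partial_uf=\operatorname{Re}(\mathrm iA(v)e^{\mathrm iu}e^{\mathrm iz})$ and $|A(v)|\ge1$. Its empirical variance is thus at least the smallest eigenvalue of the covariance of the points $(\cos z_j,\sin z_j)$. This eigenvalue is positive, since three distinct points on a circle are not collinear. Apply Theorem 3.

**(b)** Put $Y_k=-y_k$. The last coordinate obeys

$$Y_{k+1}=(1-\eta_k)Y_k+\eta_k\,\partial_yF(v_k),\qquad\partial_yF\ge0,\qquad Y_1=1.$$

Thus $Y_k>0$. Also $1-\eta_k\ge e^{-2\eta_k}$. If $\sum_{k<K}\eta_k<5$, then $Y_K\ge e^{-10}$.

Otherwise, take a window $I$ ending at $K-1$. The recursion gives

$$Y_K\ge e^{-12}\max_{k\in I}Y_k,\qquad Y_K\ge e^{-12}\sum_{k\in I}\eta_k\,\partial_yF(v_k).$$

Since $|\partial_{x_j}f|\le2$, induction gives $|x_j|\le2$ throughout the run. At every iterate and for $j=1,2$, it follows that

$$\partial_yF\ge h'(|x_j|-Y)\ge(|x_j|-Y)/2.$$

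Combining these inequalities gives $\sum_{k\in I}\eta_k\|v_k\|\lesssim Y_K$. By Theorem 5, $\mathbb EY_K\ge c|Z_{\mathcal S}|$.

This bound now holds for every $K$, so it passes to convex combinations by linearity. Jensen's inequality and $R\ge y^2/2$ prove (b).

**(c)** By Theorem 5, every window or its shift by $\tau$ contains a step with $\mathbb E\|v_k\|\ge c|Z_{\mathcal S}|$. Such windows occur arbitrarily late. Apply Jensen's inequality.

**(d)** At a stationary point, $\nabla_vF_{\mathcal S}(u,v)+v=0$. Smoothness gives $|Z_{\mathcal S}|=\|e(u)\|\le(\beta+1)\|v\|$.

Finally, $\mathbb E_{\mathcal S}|Z_{\mathcal S}|^4\le2/n^2$, so

$$\mathbb E_{\mathcal S}\big[|Z_{\mathcal S}|^2\mathbf 1_{|Z_{\mathcal S}|\le c_0}\big]\ge\frac1n-\frac2{c_0^2n^2}.\qquad∎$$

### C.3 Proof of Theorem 7

Here $F=0$ and $\rho\le r$, so we can take $L=2$.

**(a)** Take $t=\lceil1/\eta\rceil$. Each term of $\nabla F_{\mathcal S}$ is a sinusoid in $x$ of frequency at least $1/\rho$, with a bounded coefficient depending only on $y$. By (A.4),

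$$\Delta_t(\nabla F_{\mathcal S})\lesssim e^{-\eta/(6\rho^2)}=\rho.$$

Theorem 2 with $\Phi=0$ gives $\epsilon_{\rm ex}\lesssim\eta$.

**(b)** Put $\bar z=\frac1n\sum_iz_i$ and $\gamma=|\bar z|$. The Paley–Zygmund and Chebyshev inequalities give $1/10\le\gamma\sqrt n\le10$ with probability at least $1/4$. Fix such a data set.

Let $D^2=\sum_{k\in I}\eta_k\mathbb E\|w_k\|^2$, and suppose $D\le\varepsilon r$ for a small absolute constant $\varepsilon$. Apply (C.1) to $A_k=\mathbb E\|w_k\|^2$. The triangle and Cauchy–Schwarz inequalities give

$$\Big(\mathbb E\Big\|\sum\eta_kg_k\Big\|^2\Big)^{1/2}=\Big(\mathbb E\Big\|w_{a'}-w_a+\sum\eta_kw_k\Big\|^2\Big)^{1/2}\le5D.\tag{C.3}$$

The $q$-coordinate of $g_k$ is pure Gaussian noise of variance $1/b_k$. Hence $T\le25D^2$.

Next let $V(x)=\operatorname{sign}(\bar z)\,\rho\cos(x/\rho)$. Then $|V|\le\rho$, $|V'|\le1$, $|V''|\le1/\rho$, and

$$V'(x)\,\partial_xF_{\mathcal S}=\gamma\sin^2\frac x\rho\,\Big(1+\frac12\sin\frac yr\cos\frac x\rho\Big)\ge\frac\gamma2\sin^2\frac x\rho.$$

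Since $\gamma^2\lesssim1/n\le1/b_k$, we have $\mathbb E(x_{k+1}-x_k)^2\lesssim\eta_k^2(\mathbb Ex_k^2+1/b_k)$. Summing the second-order Taylor bound for $V(x_{k+1})-V(x_k)$ gives

$$\sum\eta_k\mathbb E\sin^2\frac{x_k}\rho\lesssim\frac{\rho+D+D^2/\rho}\gamma\lesssim c_0+\varepsilon\sqrt{c_0}+\varepsilon^2.$$

Also $\cos(y/r)\cos(2x/\rho)\ge1-y^2/(2r^2)-2\sin^2(x/\rho)$. For small $c_0$ and $\varepsilon$, the $y$-coordinate of $\mathbb E\sum\eta_kg_k$ therefore has absolute value

$$\frac{\gamma\rho}{8r}\sum\eta_k\mathbb E\Big[\cos\frac{y_k}r\cos\frac{2x_k}\rho\Big]\ge\frac{\gamma\rho}{16r}\ge\frac r{160}.$$

This contradicts (C.3) when $\varepsilon<1/800$. Thus $D^2>\varepsilon^2r^2=\varepsilon^2\rho/\sqrt n$. ∎
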